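\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kmax}{k_{\max}}

\title{Events per biomarker in the Weibull AFT model with Gaussian covariates: polynomial-time rates and statistical query lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many observed failures are needed to fit a sparse Weibull accelerated failure time (AFT) model when the censoring is only assumed to be conditionally independent. The $p$ covariates are Gaussian with bounded condition number, at most $s$ coefficients are non-zero, the scale is unknown, and the signal-to-noise ratio is at most $np$. Let $\kappa$ be the probability of observing a failure and $m=n\kappa$ the expected number of events. The loss is the truncated mean squared error of the log-hazard at the events, and all rates are up to powers of $\log(np)$. Exhaustive search attains the rate $s/m$, which is minimax for $p\ge s^2$. We propose a polynomial-time estimator with rate $s/(\kappa^2m)$. Its rate improves to $s/m$ once $m$ exceeds $s^2$, and for every $m$ if the censoring times follow a log-linear model. Moreover, for $p\ge s^2$, $\kappa\le1/2$ and $m$ below $s^2$, no statistical query algorithm with polynomially many queries improves on $\min\{1,s/(\kappa^2m)\}$ in the worst case, even for independent covariates. A low-degree bound gives the same threshold. Thus a logarithmic number of events per biomarker suffices in principle, while the polynomial-time upper bound and the query lower bound meet at $\min\{s,\kappa^{-2}\}$ events per biomarker.
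\end{abstract}

\section{Introduction}

Genomic survival studies record thousands of expression levels on each patient, and only some of the patients fail during follow-up. Sparse regression is the usual way to extract biomarkers from such data. It has been developed for the Cox model \citep{tib97}, with extensions that use a gene network \citep{sun14}, and for the accelerated failure time (AFT) model, through rank-based losses \citep{suder22} and parametric likelihoods \citep{park18}.

\citet{angelini24} combine the Weibull AFT likelihood with lasso and Laplacian penalties and bound the error of its local minimizers. They allow the censoring to depend on the covariates in any way, provided it is conditionally independent of the failure time. Its effect then enters through an assumption. Besides bounded data and a bounded $\ell_1$ norm, they require a lower bound $\gamma$ on the eigenvalues of the population Hessian, and their error bound is proportional to $1/\gamma$. The oracle inequalities for the Cox model rest on related conditions on the information matrix \citep{bradic11,huang13}. Such conditions concern the patients who fail, and good behaviour of the covariates in the whole cohort does not guarantee them. They leave open a basic planning question: how many events are needed? The working rule is that the number of events should be proportional to the number of variables \citep{peduzzi95}, and rare events are a recognized difficulty for parametric AFT models \citep{alam22}.

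The closest theory concerns linear regression. \citet{dask20} analyse sparse regression with responses truncated to a known set of probability bounded below. \citet{kelner23} treat a known covariance matrix with a few outlying eigenvalues, at a cost exponential in the sparsity. \citet{kelner24} remove the knowledge of the covariance by a rescaled lasso whose guarantee is quadratic in the sparsity. They also give low-degree evidence, based on a sparse negative spike, that a quadratic sample size is needed; see also \citet{buhai24}. In these three papers the ill-conditioning is a property of the design.

We show that censoring alone creates this difficulty, and we determine its size. We consider well-conditioned Gaussian covariates, $s$ relevant genes, an unknown scale, a signal-to-noise ratio of at most $np$, and arbitrary conditionally independent censoring. No condition is placed on the information matrix. Write $\kappa$ for the event probability and $m=n\kappa$. Up to powers of $\log(np)$, and capped at one, the worst-case errors in the log-hazard at the events are the following.
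\begin{center}
\begin{tabular}{lcc}
\hline
 & $m\ll s^2$ & $m\gg s^2$\\
\hline
Minimax rate (Theorem \ref{th1}) & $s/m$ & $s/m$\\
Polynomial-time upper bound (Theorem \ref{th2}) & $s/(\kappa^2m)$ & $s/m$\\
Statistical query lower bound (Theorem \ref{th3}) & $s/(\kappa^2m)$ & --\\
\hline
\end{tabular}
\end{center}
The lower bounds are proved for $p\ge s^2$, and the last one for $\kappa\le 1/2$. The events-per-variable rule is therefore right statistically. In the query model it fails by a factor $\kappa^{-2}$ until $m$ reaches $s^2$. Beyond that point our polynomial-time estimator pays no power of $\kappa$, and its rate is linear rather than quadratic in $s$. It pays no power of $\kappa$ for any $m$ if the censoring follows a log-linear model. The query bound is evidence, not proof, of hardness for all polynomial-time algorithms.

Section \ref{sec:back} describes the model and the loss. Section \ref{sec:inf} defines the estimator and establishes the minimax rate. Section \ref{sec:num} gives the polynomial-time algorithm, and Section \ref{sec:low} the computational lower bounds. Section \ref{sec:con} concludes. The lemmas are proved in the Appendix.

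\section{Mathematical background}\label{sec:back}

We observe $n$ independent copies of $(x,y,\delta)$, where $x\in\R^p$ and
\[
\log T=\mu+x^\top\beta+\sigma\varepsilon,\qquad y=\log\min(T,C),\qquad \delta=1\{T\le C\}.
\]
The error $\varepsilon$ has the Gumbel density $f(u)=\exp(u-e^u)$, and the censoring time $C$ takes values in $[0,\infty]$. Throughout we assume conditionally independent censoring:
\begin{itemize}
\item[(A1)] $\varepsilon$ is independent of $(x,C)$.
\end{itemize}
The law of $C$ given $x$ is otherwise arbitrary and unknown. One statement uses the stronger condition of log-linear censoring, which includes censoring independent of $x$:
\begin{itemize}
\item[(LC)] $\log C=x^\top\gamma+\omega$ for some $\gamma\in\R^p$ and some $\omega\in[-\infty,\infty]$ independent of $(x,\varepsilon)$.
\end{itemize}
We write $\kappa=\Pp(\delta=1)>0$, $m=n\kappa$, $M=\sum_i\delta_i$ and $\Lambda=\log(np)$, with $n,p\ge2$.

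\subsection{The Weibull AFT likelihood}

Put $z=(1,y,x)$. The hazard of $\log T$ at $y$ is $\exp(\theta^{*\top}z)$, where
\[
\theta^*=(-\mu/\sigma-\log\sigma,\ 1/\sigma,\ -\beta/\sigma).
\]
For $\theta=(a,\eta,b)$ with $\eta>0$, the cumulative hazard is $H_\theta(z)=\exp(\theta^\top z)/\eta$, and the negative log-likelihood is
\[
L(\theta)=\sum_{i=1}^n\big\{H_\theta(z_i)-\delta_i\theta^\top z_i\big\}.
\]
Patients with $C=0$ contribute nothing. The function $L$ is convex, because $H_\theta(z)=\int_{-\infty}^y\exp(a+\eta u+b^\top x)\,du$. Minimizing over $a$ gives
\begin{equation}\label{eq:prof}
\ell(\eta,b)=M\log\sum_ie^{\eta y_i+b^\top x_i}-\sum_i\delta_i(\eta y_i+b^\top x_i)-M\log\eta+M-M\log M .
\end{equation}
For $w=(w_a,w_\eta,w_b)\in\R^{p+2}$, the \emph{support} of $w$ means the support of its gene part $w_b$. We call $w$ \emph{$k$-sparse} if this support has at most $k$ elements. For a set of genes $U$, $w_{U^c}$ denotes the gene coordinates outside $U$.

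\subsection{The loss}

Let $\nu$ be the law of $z$ given $\delta=1$. We measure the error of $\theta$ by
\begin{equation}\label{eq:loss}
d^2(\theta)=\int\min\big\{\big((\theta-\theta^*)^\top z\big)^2,1\big\}\,d\nu(z).
\end{equation}
This is the truncated mean squared error of the log-hazard of a new patient who fails, evaluated at the failure time. Without the truncation it is the Fisher information form divided by $\kappa$. The truncation prevents a group of patients too rare to appear in the sample from dominating the loss. We also use the empirical seminorm
\[
N(w)=\frac1M\sum_{i:\,\delta_i=1}|w^\top z_i| .
\]

\section{Inference}\label{sec:inf}

For a set of genes $U$, let $\hat\theta_U$ minimize $L$ over the vectors supported on $U$, and write $L(U)=L(\hat\theta_U)$. Let $\kmax=\lfloor c_0M/\Lambda\rfloor$. Given a non-empty family $\mathcal U$ of sets of size at most $\kmax$, which may depend on the data, we define
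\begin{equation}\label{eq:est}
\hat\theta=\hat\theta_{\hat U},\qquad \hat U\in\operatorname*{argmin}_{U\in\mathcal U}\ \big\{L(U)+2c_1\Lambda|U|\big\}.
\end{equation}
If this is undefined, $\hat\theta$ is arbitrary. The AFT estimates are $\hat\sigma=1/\hat\eta$ and $\hat\beta=-\hat b/\hat\eta$. The computational problem is to produce a good family $\mathcal U$.

\subsection{Theoretical properties}

\begin{assumption}[Design]\label{as1}
$x\sim N(0,\Sigma)$, where $\Sigma$ is unknown and $K^{-1}I\preceq\Sigma\preceq KI$ for a known $K\ge 1$.
\end{assumption}
\begin{assumption}[Parameter]\label{as2}
The support $S$ of $\beta$ has at most $s$ elements, $s\ge1$, and $\|\beta\|_2\le np\,\sigma$.
\end{assumption}

All constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $K$. The constants $c_0,\dots,c_5$ are fixed in this order, with $c_0$ small and the others large. The letters $c,c'$ denote positive constants that may change. ``With high probability'' means with probability $1-O(1/(np))$. An affine change of $y$ only reparametrizes the model, the loss and our procedures. In the proofs we therefore take $\mu=0$ and $\sigma=1$, so that $\theta^*=(0,1,-\beta)$. We write
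\[
E(U)=L(U)-L(\theta^*).
\]

\begin{theorem}\label{th1}
\emph{(i)} Under (A1) and Assumptions \ref{as1}--\ref{as2}, if $m\ge c\,s\Lambda$ for a large enough $c$, then with high probability, for every family $\mathcal U$,
\begin{equation}\label{eq:oracle}
d^2(\hat\theta)\lesssim\min_{U\in\mathcal U}\frac{E(U)_++(|U|+s)\Lambda}{m}.
\end{equation}
In particular, for every $m$, exhaustive search over the sets of size at most $\kmax$ gives $d^2(\hat\theta)\lesssim s\Lambda/m$ with high probability.

\emph{(ii)} Let $p\ge s^2$ be larger than a constant, and let $\kappa\in(0,1]$. For every estimator there is a model with $\Sigma=I$ and event probability $\kappa$, satisfying (LC) and Assumption \ref{as2}, in which $d^2\gtrsim\min\{1,s\log(p)/m\}$ with probability at least $1/2$.
\end{theorem}

The proof uses two lemmas, which hold under the hypotheses of part (i). These hypotheses allow us to assume $s\le\kmax$ and $\kappa\ge1/n$. Put $\kappa_*=\kappa$ in general; under (LC) we may instead put $\kappa_*=\Lambda^{-1/2}$.

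\begin{lemma}[Covariates of the events]\label{le1}
With high probability the following hold.
\begin{itemize}
\item[(a)] $m/2\le M\le2m$, $\max_{i,j}|x_{ij}|\lesssim\sqrt\Lambda$ and $\max_i|\varepsilon_i|\lesssim\Lambda$.
\item[(b)] For every $k$ and every $k$-sparse $w$,
\[
\int\min\{(w^\top z)^2,1\}\,d\nu\lesssim\frac1M\sum_i\delta_i\min\{(w^\top z_i)^2,1\}+\frac{(k+1)\Lambda}{M}.
\]
\item[(c)] For every $2\kmax$-sparse $w$, we have $\kappa_*\|w_b+w_\eta\beta\|_2\lesssim N(w)$ and $\|w\|_2\le(np)^{O(1)}N(w)$.
\end{itemize}
\end{lemma}

\begin{lemma}[Likelihood inequality]\label{le2}
With high probability, for every $U$ with $|U|\le\kmax$, the fit $\hat\theta_U$ exists, $E(U)\lesssim M\Lambda$, and
\[
2\sum_i\delta_i\log\cosh\frac{(\hat\theta_U-\theta^*)^\top z_i}{2}\le E(U)+c_1(|U|+1)\Lambda .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th1}]
(i) Let $\Delta=\hat\theta-\theta^*$. Lemma \ref{le2} and the definition of $\hat U$ give, for every $U\in\mathcal U$,
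\[
2\sum_i\delta_i\log\cosh(\Delta^\top z_i/2)+c_1\Lambda|\hat U|\le E(U)+c_1\Lambda(2|U|+1).
\]
Now $\log\cosh(u/2)\gtrsim\min\{u^2,1\}$ and $\Delta$ is $(|\hat U|+s)$-sparse, so Lemma \ref{le1}(b) yields \eqref{eq:oracle}. For exhaustive search take $U=S$, for which $E(S)\le0$. If $m<cs\Lambda$, the claim follows from $d^2\le1$.

(ii) We use the following elementary fact. If $\zeta$ has a density bounded by one and is independent of $R$, then $\Pp(|h\zeta+R|\le|h|/4)\le1/2$ for $h\ne0$. Hence
\begin{equation}\label{eq:ac}
\E\min\{(h\zeta+R)^2,1\}\gtrsim\min\{h^2,1\}.
\end{equation}

Let $C=\infty$ with probability $\kappa$ and $C=0$ otherwise, independently of $x$. By the Varshamov--Gilbert bound \citep[Lemma 4.10]{massart07}, there is a family of $s$-subsets with pairwise symmetric differences at least $s/2$ and with log-cardinality $\gtrsim s\log p$. Let $\beta$ range over their indicators multiplied by $h/\sqrt s$, where $h\le1$. Two members satisfy $h^2/2\le\|\beta-\beta'\|_2^2\le2h^2$.

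A Gumbel shift by $u$ has Kullback--Leibler divergence $e^u-1-u$. The divergence between the two samples is therefore $m(e^{\|\beta-\beta'\|_2^2/2}-1)\le2mh^2$. Take $h^2$ to be a small multiple of $\min\{1,s\log(p)/m\}$. By Fano's inequality, any rule for identifying $\beta$ errs with average probability at least $1/2$.

At an event, $(\theta-\theta^*)^\top z=a+(\eta-1)\varepsilon+(b+\eta\beta)^\top x$. By \eqref{eq:ac}, if $d^2(\theta)\le ch^2$ with $c$ small, then $\eta\ge1/2$ and $\|b+\eta\beta\|_2\le h/8$. For a given $\theta$ this holds for at most one member of the family, which proves the claim.
\end{proof}

\section{Numerical implementation}\label{sec:num}

A \emph{forward step} adds to $U$ a gene $j$ that minimizes $L(U\cup\{j\})$. Forward steps can be slow when the events nearly satisfy a sparse linear relation. We show that all such relations are detected by a few linear functionals, which can be estimated when $m\gg s^2$. Linear programs then find genes that account for these relations.

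Fix an integer $k$. Form the matrix
\[
D=\frac1M\sum_i\delta_ix_ix_i^\top-\frac1n\sum_ix_ix_i^\top ,
\]
and obtain $D_0$ by setting to zero its entries of absolute value at most $1/(4Kk)$. Thresholding of this kind is used in sparse principal component analysis \citep{desh16}. Let the columns of $V$ be orthonormal eigenvectors of $D_0$ spanning its eigenspaces with eigenvalue below $-1/(4K)$. Let $\tilde y$ be the affine transform of $y$ that has mean zero and mean absolute value one over the observed events. Writing $w^\top z=\tilde w_0+\tilde w_1\tilde y+w_b^\top x$, we define the linear map
\[
\Pi w=(\tilde w_0,\ \tilde w_1,\ V^\top w_b)\in\R^r .
\]
Algorithm \ref{alg} generates the family $\mathcal U$. In it, $e_l$ is the $l$-th coordinate vector of $\R^r$.

\begin{algorithm}[ht]
\caption{Forward selection with repair steps}\label{alg}
\begin{algorithmic}
\State Starting from $U=\emptyset$, make forward steps until $|U|=\min(p,\kmax)$.
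\For{$s'=1,\dots,n$}
\State $Q\gets c_2\Lambda^3\sqrt{s'}$,\quad $k_0\gets\lceil c_3\Lambda Q^2\rceil$,\quad $k\gets\lceil c_4s'\Lambda^{11}\rceil$.
\State Skip this $s'$ if $M<c_5k^2\Lambda^2$. Otherwise build $\Pi$, and set $U\gets\emptyset$, $B\gets I_r$.
\While{fewer than $k$ steps have been made, $|U|\le k-s'-k_0$ and $|U|<p$}
\If{some $l\le r$ and $w$ satisfy $N(w)\le1$, $\|w_{U^c}\|_1\le Q$, $e_l^\top B^{-1/2}\Pi w\ge2$}
\State \emph{Repair step}: form $u$ from $w$ by zeroing all but the $k_0$ largest entries of $w_{U^c}$ in absolute value.
\State $U\gets U\cup\operatorname{supp}(u)$,\quad $B\gets B+(\Pi u)(\Pi u)^\top$.
\Else
\State Make a forward step.
\EndIf
\EndWhile
\EndFor
\State Let $\mathcal U$ consist of all the sets visited, and return the estimator \eqref{eq:est}.
\end{algorithmic}
\end{algorithm}

For $c_5$ large, every visited set has size at most $\kmax$. The algorithm uses polynomially many eigendecompositions, linear programs and unpenalized convex Weibull fits. As usual, we count each of these as a polynomial-time operation. It needs no knowledge of $s$, $\sigma$, $\kappa$ or the censoring law.

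\begin{theorem}\label{th2}
Under (A1) and Assumptions \ref{as1}--\ref{as2}, the output of Algorithm \ref{alg} satisfies the following with high probability.
\begin{itemize}
\item[(i)] $d^2(\hat\theta)\lesssim s\Lambda^6/(\kappa^2m)$.
\item[(ii)] If $m\ge c\,s^2\Lambda^{24}$ for a large enough $c$, then $d^2(\hat\theta)\lesssim s\Lambda^{12}/m$.
\item[(iii)] Under (LC), $d^2(\hat\theta)\lesssim s\Lambda^7/m$.
\end{itemize}
\end{theorem}

We need three more lemmas. Like Lemmas \ref{le1} and \ref{le2}, they assume $m\ge cs\Lambda$ and hold with high probability, simultaneously for all the sets and vectors concerned. The first adapts the analysis of greedy selection of \citet{shalev10} to an unknown scale.

\begin{lemma}[Forward steps]\label{le3}
Let $|U|<\kmax$, $\hat\theta_U=(\hat a,\hat\eta,\hat b)$ and $Q\ge1$. Suppose that $E(U)>c_1(|U|+1)\Lambda$ and
\begin{equation}\label{eq:compat}
\|\beta_{S\setminus U}\|_1\le Q\max\{1,1/\hat\eta\}\,N(\hat\theta_U-\theta^*).
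\end{equation}
Then a forward step multiplies $E(U)$ by at most $1-c/(Q^2\Lambda^4)$.
\end{lemma}

\begin{lemma}[Few functionals suffice]\label{le4}
If $M\ge c_5k^2\Lambda^2$, then $r\lesssim\Lambda^2$, and every $k$-sparse $w$ satisfies
\[
\|w_b\|_2\lesssim\sqrt\Lambda\,\big(N(w)+\|\Pi w\|_2\big).
\]
Moreover, $N(w)\lesssim\sqrt\Lambda\,\|w_b\|_2$ for every $k$-sparse $w$ with $w_a=w_\eta=0$.
\end{lemma}

\begin{lemma}[Repair steps]\label{le5}
Suppose that the run with $s'=s$ is not skipped. It makes $O(\Lambda^3)$ repair steps, with a constant that does not depend on $c_2,\dots,c_5$. Whenever it makes a forward step from a set $U$,
\[
\|w_{U^c}\|_1\le Q\,N(w)\qquad\text{for every $w$ supported on $U\cup S$.}
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th2}]
Since $d^2\le1$, we may assume $m\ge cs\Lambda$. Call $U$ \emph{adequate} if $E(U)\le c_1(|U|+1)\Lambda$. By \eqref{eq:oracle}, a visited adequate set gives $d^2(\hat\theta)\lesssim(|U|+s)\Lambda/m$.

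The excess $E(U)$ does not increase as $U$ grows, and $E(\emptyset)\lesssim M\Lambda$. Suppose that \eqref{eq:compat} holds at every forward step of a run. By Lemma \ref{le3}, the run reaches an adequate set after at most $J\asymp Q^2\Lambda^5$ forward steps, unless it is stopped earlier.

For (i) and (iii), consider the first line of the algorithm. Let $\Delta=\hat\theta_U-\theta^*$. Then $\Delta_b+\Delta_\eta\beta=\hat b+\hat\eta\beta$, which equals $\hat\eta\beta$ on $S\setminus U$. Lemma \ref{le1}(c) and the Cauchy--Schwarz inequality give \eqref{eq:compat} with $Q\asymp\sqrt s/\kappa_*$. If $J<\kmax$, an adequate set of size at most $J$ is visited; note that the set of all genes is adequate. Hence $d^2(\hat\theta)\lesssim s\Lambda^6/(\kappa_*^2m)$. If $J\ge\kmax$, this bound is trivial. The two choices of $\kappa_*$ give (i) and (iii).

For (ii), the run with $s'=s$ is not skipped. Lemma \ref{le5}, applied to $w=\Delta$, gives \eqref{eq:compat} with $Q=c_2\Lambda^3\sqrt s$. Thus $J\lesssim s\Lambda^{11}$. The repair steps add $O(\Lambda^3k_0)=O(s\Lambda^{10})$ genes in total. The constants in these two bounds do not depend on $c_4$. So for $c_4$ large the run is not stopped before it reaches an adequate set, and this set has size $O(s\Lambda^{11})$.
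\end{proof}

\section{Computational lower bounds}\label{sec:low}

A statistical query algorithm has access to the law $P$ of one observation through the oracle $\mathrm{VSTAT}(n)$ of \citet{feldman17}. It adaptively submits functions $\varphi$ with values in $[0,1]$. With $\bar\varphi=\E_P\varphi$, the oracle may return any number within
\[
\max\big\{1/n,\ \sqrt{\bar\varphi(1-\bar\varphi)/n}\,\big\}
\]
of $\bar\varphi$. This is the accuracy of an average over $n$ patients. It is the standard model for methods that use the data through averages, such as gradient and moment methods.

Let $\kappa\le1/2$. Define $\tau$ by $\Pp(|g|\le\tau)=\kappa$ for $g\sim N(0,1)$, so that $\kappa\le\tau\le\min\{2\kappa,0.675\}$. For a set $S$ of $s$ genes, let $v=1_S/\sqrt s$. Given $\alpha\in(0,1]$, let $P_v$ be the law of $(x,y,\delta)$ in the model
\begin{equation}\label{eq:hard}
x\sim N(0,I),\qquad \log T=\frac{\alpha}{\tau}\,v^\top x+\varepsilon,\qquad
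C=\begin{cases}\infty&\text{if }|v^\top x|\le\tau,\\0&\text{otherwise.}\end{cases}
\end{equation}
Only patients of intermediate risk are followed. The event probability is $\kappa$. Condition (A1) and Assumption \ref{as1} hold, and so does Assumption \ref{as2} when $m\ge1$. The law of $(y,\delta)$ does not depend on $v$. Let $P_0$ be the law under which $(y,\delta)$ has this marginal and $x\sim N(0,I)$ is independent of it. Let $\pi$ be the distribution of $v$ when $S$ is uniform.

\begin{theorem}\label{th3}
Let $\kappa\le1/2$ and $p\ge s^2$. Let $t$ be a positive integer such that $1\le m\le s^2/(128t^2)$, and take
\[
\alpha^2=\min\Big\{1,\ \frac{s}{32\,t\,\kappa^2m}\Big\}.
\]
\begin{itemize}
\item[(i)] Consider any randomized algorithm making at most $q$ queries to $\mathrm{VSTAT}(n)$, where $1\le q\le t!/(64n)$. There are a model \eqref{eq:hard} and a valid oracle for which, with probability at least $1/2$, its output has $d^2\gtrsim\alpha^2$. If the algorithm instead outputs a list of $s$ genes, the same holds with the conclusion that fewer than $3s/4$ of them belong to $S$.
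\item[(ii)] Let $\Psi$ be a sum of square-integrable functions, each depending on at most $\Delta_0$ of the $n$ observations. If $t!\ge e(2n)^{\Delta_0}$, then
\[
\Big(\E_{v\sim\pi}\E_{P_v^n}\Psi\Big)^2\le3\,\E_{P_0^n}\Psi^2 .
\]
\end{itemize}
\end{theorem}

Taking $t=\lceil\Lambda^2\rceil$ makes the permitted number of queries superpolynomial in $np$. The lower bound then matches Theorem \ref{th2}(i) up to powers of $\Lambda$. For example, let $\kappa=s^{-1/2}$. Exhaustive search is consistent with about $s$ events, whereas these algorithms need about $s^2$.

Part (ii) is a bound on low-degree tests in the sense of \citet{kunisky22}. The testing problem is relevant because an accurate estimator solves it. Indeed, the proof below shows that if $d^2(\hat\theta)\le c\alpha^2$, then $-\hat b$ is within $10^\circ$ of $v$. Among fresh events, $\hat b^\top x/\|\hat b\|_2$ then has second moment below $1/2$, against $1$ under $P_0$.

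Both parts follow from one calculation. It uses the Hermite expansion familiar from \citet{dks17} and \citet{damian24}.

\begin{lemma}[Pairwise correlations]\label{le6}
Let $F_v=dP_v/dP_0$, $\chi(v,v')=\E_{P_0}[(F_v-1)(F_{v'}-1)]$ and $\rho=v^\top v'$. Then $0\le\chi(v,v')\le2$. If $\rho\le1/2$, then $\chi(v,v')\le4\kappa^3\alpha^2\rho+16\kappa\rho^2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th3}]
For fixed $S$ and uniform $S'$,
\[
\Pp(|S\cap S'|\ge t)\le\binom st(s/p)^t\le 1/t!.
\]
If $|S\cap S'|<t$, then $\rho\le t/s\le1/2$, and Lemma \ref{le6} gives $\chi\le\kappa/(8m)+\kappa/(8m)$. Thus, for every $v$,
\begin{equation}\label{eq:chi}
\pi\{v':\chi(v,v')>1/(4n)\}\le1/t!.
\end{equation}

(i) We follow the argument of \citet{feldman17}. Let the oracle answer $\varphi_0=\E_{P_0}\varphi$ whenever this answer is valid. Fix a query, and put $\varphi_v=\E_{P_v}\varphi$ and $h_v=\varphi_v-\varphi_0$. If the answer $\varphi_0$ is invalid for $v$, then $|h_v|>1/n$ and $nh_v^2>\varphi_v(1-\varphi_v)$. It follows that
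\[
\operatorname{Var}_{P_0}\varphi\le\varphi_0(1-\varphi_0)\le\varphi_v(1-\varphi_v)+|h_v|\le2nh_v^2 .
\]
Let $A$ be the set of such $v$ for which $h_v$ has a given sign. If $A$ is non-empty, then $\operatorname{Var}_{P_0}\varphi>0$. Average $h_v=\E_{P_0}[(F_v-1)(\varphi-\varphi_0)]$ over $A$ and apply the Cauchy--Schwarz inequality. With \eqref{eq:chi}, this gives
\[
\frac1{2n}\le\frac1{\pi(A)^2}\iint_{A\times A}\chi\,d\pi\,d\pi\le\frac1{4n}+\frac2{t!\,\pi(A)} .
\]
Hence $\pi(A)\le8n/t!$. Fix the random seed of the algorithm. Outside a set of $v$ of mass $16nq/t!$, the algorithm receives the answers of $P_0$ throughout. It then returns an output that does not depend on $v$.

We next show that a fixed output $\theta=(a,\eta,b)$ is accurate for few $v$. Among events, $\xi=v^\top x/\tau$, the error $\varepsilon$ and the component of $x$ orthogonal to $v$ are independent. The density of $\xi$ is at most one. Writing $b_\perp=b-(b^\top v)v$, we have
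\[
(\theta-\theta^*)^\top z=a+(\eta-1)\varepsilon+(\eta\alpha+\tau b^\top v)\xi+b_\perp^\top x .
\]
Suppose that $d^2(\theta)\le c\alpha^2$ with $c$ small. By \eqref{eq:ac}, each of $|\eta-1|$, $|\eta\alpha+\tau b^\top v|$ and $\|b_\perp\|_2$ is at most $\alpha/8$. Then $-b^\top v\ge3\alpha/4$, so $-b$ is within $10^\circ$ of $v$. Any two such vectors $v$ have $|S\cap S'|\ge s/2\ge t$. Together they therefore have mass at most $1/t!$. The same holds for the sets $S$ that contain at least $3s/4$ members of a fixed list of $s$ genes.

Averaged over $\pi$ and the seed, the probability of success is at most $(16nq+1)/t!<1/2$. This proves (i).

(ii) The likelihood ratio of the mixture is $\E_v\prod_{i}F_v(x_i,y_i,\delta_i)$. Its Hoeffding component on an index set $I$ is $\E_v\prod_{i\in I}(F_v(x_i,y_i,\delta_i)-1)$, with squared norm $\E\,\chi(v,v')^{|I|}$. The function $\Psi$ is orthogonal to the components with $|I|>\Delta_0$. By \eqref{eq:chi}, the remaining components have total squared norm
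\[
\E\sum_{j\le \Delta_0}\binom nj\chi(v,v')^j\le e^{1/4}+\frac{e(2n)^{\Delta_0}}{t!}\le3 .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Conclusions}\label{sec:con}

For well-conditioned Gaussian covariates, we have replaced the eigenvalue condition on the Weibull information matrix by a requirement on the number of events. Up to logarithms, $s$ events suffice for exhaustive search and $s\min\{s,\kappa^{-2}\}$ suffice in polynomial time. For $p\ge s^2$ and $\kappa\le1/2$, the second number is also necessary for statistical query algorithms.

The results have limits. The lower bounds of Theorem \ref{th3} concern restricted classes of algorithms, and we have not shown that Algorithm \ref{alg} belongs to them. The censoring in \eqref{eq:hard} is a worst case, and Theorem \ref{th2}(iii) shows that log-linear censoring is harmless. The powers of $\Lambda$ are large and have not been optimized, so the algorithm is a theoretical one.

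Finally, we have assumed no prior information on the support. It would be interesting to know how far an informative gene network, as used by \citet{angelini24}, lowers the threshold $s^2$.

\section*{Appendix {\it(Proofs of technical lemmas)}}

\subsection*{Proof of Lemma \ref{le1}}

Part (a) follows from Chernoff's bound, the Gaussian and Gumbel tails, and union bounds. It implies that $\|x_i\|_1$ and $(y_i)_+$ for all $i$, and $|y_i|$ for the events, are at most $(np)^{O(1)}$.

Given $\delta_1,\dots,\delta_n$, the vectors $z_i$ of the events are independent with law $\nu$. Let $\nu_M$ be their empirical law. We use the relative deviation inequality of Vapnik and Chervonenkis \citep[Theorem 5.1]{bbl05}. For a class of sets with growth function $\mathcal S$, it implies that with probability $1-\epsilon$ every set $A$ in the class satisfies
\[
\nu(A)\le2\nu_M(A)+4\{\log\mathcal S(2M)+\log(4/\epsilon)\}/M .
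\]
The sets $\{|w^\top z|>h\}$ with $w$ $k$-sparse are unions of two half-spaces. Sauer's lemma and a count of the supports give $\log\mathcal S(2M)\lesssim(k+1)\Lambda$. So with high probability, for all $k$, all such $w$ and all $h\ge0$,
\begin{equation}\label{eq:vc}
\nu(|w^\top z|>h)\le2\nu_M(|w^\top z|>h)+O\big((k+1)\Lambda/M\big).
\end{equation}
Integrating against $2h\,dh$ on $(0,1)$ proves (b).

For $c_0$ small, \eqref{eq:vc} also shows that a $2\kmax$-sparse $w$ with $\nu(|w^\top z|>h)\ge1/2$ has $N(w)\ge h/8$. At an event, $w^\top z=w_a+w_\eta\varepsilon+v^\top x$, where $v=w_b+w_\eta\beta$. If $(w_\eta,v)\neq0$, the unconditional density of the right side is $O(1/\max\{|w_\eta|,\|v\|_2\})$. Conditioning on $\delta=1$ multiplies probabilities by at most $1/\kappa$. Therefore
\[
N(w)\gtrsim\kappa\max\{|w_\eta|,\|v\|_2\}.
\]
This proves the first claim in (c) for $\kappa_*=\kappa$. Since $\kappa\ge1/n$ and $\|\beta\|_2\le np$, it bounds $|w_\eta|$ and $\|w_b\|_2$ by $(np)^{O(1)}N(w)$. The same bound for $|w_a|$ follows from the triangle inequality for $N$.

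Now assume (LC) and $v\ne0$. Put $g=v^\top x/(v^\top\Sigma v)^{1/2}$, and condition on $\varepsilon$ and on the part of $x$ independent of $g$. The probability of an event,
\[
\Pp\{\omega\ge(\beta-\gamma)^\top x+\varepsilon\mid x,\varepsilon\},
\]
is then a monotone function of $g$. The condition $|w_a+w_\eta\varepsilon+v^\top x|\le h(v^\top\Sigma v)^{1/2}$ confines $g$ to an interval $I$ of length $2h$.

Let $A^2=2\log(8/\kappa)$, so that $\nu(|g|>A)\le1/4$. Translate $I\cap[-A,A]$ by the multiples of $2h$ in $[0,1/A]$, in a direction in which the event probability does not decrease. There are at least $1/(2hA)$ translates, and they are essentially disjoint. Each translation multiplies the Gaussian density by at least $e^{-2}$. Hence $I\cap[-A,A]$ carries at most a fraction $2e^2hA$ of the conditional event probability. Averaging over the conditioning gives
\[
\nu\big(|w^\top z|\le h(v^\top\Sigma v)^{1/2}\big)\le1/4+2e^2hA .
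\]
Take $h=1/(8e^2A)\gtrsim\Lambda^{-1/2}$ to finish the proof. \qed

\subsection*{Proof of Lemma \ref{le2}}

We compare the true hazard with its average with the candidate hazard. This is a standard device in the theory of maximum likelihood \citep{vdg00}. For fixed $\theta$, put $u_i=(\theta-\theta^*)^\top z_i$. The log-likelihood ratio of the averaged hazard to the true one is
\begin{align*}
G(\theta)&=\sum_i\delta_i\log\frac{1+e^{u_i}}2-\frac12\sum_i\{H_\theta(z_i)-H_{\theta^*}(z_i)\}\\
&=\sum_i\delta_i\log\cosh(u_i/2)-\frac12\{L(\theta)-L(\theta^*)\}.
\end{align*}
By (A1), $\E e^{G(\theta)}\le1$, so $\Pp(G(\theta)>h)\le e^{-h}$.

Let $R=(np)^{c'}$ with $c'$ large, and consider $\|\theta-\theta^*\|_2\le R$. Round every coordinate of $\theta$ upwards to a multiple of $\epsilon$, obtaining $\theta'$. Zero coordinates stay zero. Let $Z=(np)^{O(1)}$ bound $1+(y_i)_++\|x_i\|_1$ for all $i$, and $\|z_i\|_1$ for the events. Rounding changes $u_i$ by at most $\epsilon Z$ at each event. Since $\eta'\ge\eta$, we also have $H_{\theta'}(z_i)\le e^{\epsilon Z}H_\theta(z_i)$ for every $i$. If $G(\theta)\ge0$, then
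\[
\sum_iH_\theta(z_i)\le\sum_ie^{\varepsilon_i}+2\sum_i\delta_i|u_i|\le R\,(np)^{O(1)} .
\]
So for $\epsilon=R^{-1}(np)^{-O(1)}$ we have $G(\theta)\le\max\{0,G(\theta')+1\}$.

The logarithm of the number of $k$-sparse grid points is $O(c'(k+1)\Lambda)$. A union bound shows that with high probability, for every $k$ and every $k$-sparse $\theta$ in the ball,
\begin{equation}\label{eq:lik}
2\sum_i\delta_i\log\cosh(u_i/2)\le L(\theta)-L(\theta^*)+c_1(k+1)\Lambda ,
\end{equation}
where $c_1$ is proportional to $c'$.

It remains to place the fits in the ball. In \eqref{eq:prof}, take $b=0$ and $\eta=1/Z$. This gives $\ell(\eta,0)\lesssim M\Lambda$. Also $L(\theta^*)\ge\sum_i\delta_i(e^{\varepsilon_i}-\varepsilon_i)\ge0$. Hence, for every $U$, some $\theta$ supported on $U$ has $L(\theta)-L(\theta^*)\le cM\Lambda$, with $c$ independent of $c'$.

Now let $\theta$ be supported on $U\cup S$ with $\|\theta-\theta^*\|_2=R$. Use $2\log\cosh(u/2)\ge|u|-2\log2$ in \eqref{eq:lik}, together with Lemma \ref{le1}(c). This gives
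\[
L(\theta)-L(\theta^*)\ge M\{R\,(np)^{-O(1)}-O(c')\},
\]
which exceeds $cM\Lambda$ for $c'$ large. By convexity, every $\theta$ supported on $U$ with $L(\theta)-L(\theta^*)\le cM\Lambda$ lies in the ball. Within the ball, $L\to\infty$ as $\eta\downarrow0$. So $\hat\theta_U$ exists, $E(U)\lesssim M\Lambda$, and \eqref{eq:lik} applies to $\hat\theta_U$. \qed

\subsection*{Proof of Lemma \ref{le3}}

Write $E=E(U)$, $N=N(\hat\theta_U-\theta^*)$ and $\rho=1/\hat\eta$. Let $g$ be the gradient of $\ell$ with respect to $b$ at $(\hat\eta,\hat b)$. The derivatives of $\ell$ in $\eta$ and in the coordinates of $U$ vanish at this point. By \eqref{eq:prof}, the function $\ell+M\log\eta$ is convex, so
\[
\ell(1,-\beta)-\ell(\hat\eta,\hat b)\ge-\sum_{j\in S\setminus U}g_j\beta_j+M(\rho-1-\log\rho).
\]
The left side is at most $-E$. Combining this with \eqref{eq:compat},
\[
\|g\|_\infty\,Q\,N\ge\frac{E+M(\rho-1-\log\rho)}{\max\{1,\rho\}}\gtrsim\min\{E,M\}\gtrsim\frac E\Lambda .
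\]
The middle inequality follows by treating $\rho\le2$ and $\rho>2$ separately. The last one uses $E\lesssim M\Lambda$.

Lemma \ref{le2}, the hypothesis on $E$ and Jensen's inequality give $M\log\cosh(N/2)\le E$. Hence
\[
N\lesssim\sqrt{E/M}+E/M\lesssim\sqrt{\Lambda E/M},
\qquad\text{and so}\qquad
\|g\|_\infty^2\gtrsim \frac{ME}{Q^2\Lambda^3}.
\]
The second derivative of $\ell$ in $b_j$ is $M$ times a weighted variance of $x_{1j},\dots,x_{nj}$. It is therefore $O(M\Lambda)$ everywhere. Optimizing the coordinate with the largest $|g_j|$ lowers $\ell$ by at least $c\|g\|_\infty^2/(M\Lambda)\gtrsim E/(Q^2\Lambda^4)$. A forward step gains at least as much. \qed

\subsection*{Proof of Lemma \ref{le4}}

With high probability the following hold for all non-empty $I\subset\{1,\dots,n\}$, all $j\ge1$, and all matrices $A$ and vectors $v$ with at most $j$ non-zero entries:
\begin{align}
\Big|\sum_{i\in I}\{x_i^\top Ax_i-\operatorname{tr}(A\Sigma)\}\Big|&\lesssim(|I|+j)\Lambda\|A\|_F,\label{eq:g1}\\
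\sum_{i\in I}(v^\top x_i)^2&\le c'(|I|+j)\Lambda\|v\|_2^2.\label{eq:g2}
\end{align}
To prove \eqref{eq:g1}, fix $A$ with $\|A\|_F=1$. By the Hanson--Wright inequality, each summand $\zeta_i$ satisfies $\E e^{c|\zeta_i|}\le2$. So the sum exceeds $h$ in absolute value with probability at most $2^{|I|}e^{-ch}$. Take a union bound over at most $n^{|I|}$ sets, $p^{2j}$ supports and a $1/2$-net of $5^j$ matrices on each support. The same union bound over sets and supports gives \eqref{eq:g2}, because the norm of an $|I|\times j$ block of the design is $O(\sqrt{|I|}+\sqrt j+\sqrt h)$ with probability $1-2e^{-h}$. See \citet{vershynin18} for both tail bounds.

As these inequalities hold for all $I$, they apply to the set of events. In addition, Bernstein's inequality shows that all entries of $n^{-1}\sum_ix_ix_i^\top-\Sigma$ are $O(\sqrt{\Lambda/n})$ with high probability.

Let $A$ be the restriction of $D_0$ to any $j\le M$ of its non-zero entries. Then
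\[
\|A\|_F^2=\langle A,D\rangle\lesssim\Lambda\|A\|_F+\sqrt{j\Lambda/n}\,\|A\|_F,
\]
so $\|A\|_F\lesssim\Lambda$. If $D_0$ had $M$ or more non-zero entries, we would obtain $\sqrt M/(4Kk)\lesssim\Lambda$. This is impossible for $c_5$ large. Therefore $\|D_0\|_F\lesssim\Lambda$, and $r\le2+16K^2\|D_0\|_F^2\lesssim\Lambda^2$.

Let $v$ have at most $k$ non-zero entries, so that $\|v\|_1^2\le k\|v\|_2^2$. The entrywise bounds on $D-D_0$ and on the sample covariance give
\[
\frac1M\sum_i\delta_i(v^\top x_i)^2\ge\frac{\|v\|_2^2}{2K}+v^\top D_0v\ge\frac{\|v\|_2^2}{4K}-O(\Lambda)\|V^\top v\|_2^2 .
\]
By \eqref{eq:g2}, at most $k$ patients have $(v^\top x_i)^2>2c'\Lambda\|v\|_2^2$. They contribute at most $2c'k\Lambda\|v\|_2^2/M\le\|v\|_2^2/(8K)$ to the left side. The others contribute $O(\sqrt\Lambda)\|v\|_2N(0,0,v)$. Solving the resulting quadratic inequality gives
\[
\|v\|_2\lesssim\sqrt\Lambda\,\{N(0,0,v)+\|V^\top v\|_2\}.
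\]
The first inequality of the lemma follows because $N(0,0,w_b)\le N(w)+|\tilde w_0|+|\tilde w_1|$. The second follows from \eqref{eq:g2} and the Cauchy--Schwarz inequality, since $k\le M$. \qed

\subsection*{Proof of Lemma \ref{le5}}

By the stopping rule, every set visited in this run has size at most $k-s$.

\emph{Number of repair steps.} We use a determinant argument of the kind found in \citet{laiwei82}. In a repair step, order the entries of $w_{U^c}$ by decreasing absolute value and cut them into blocks of size $k_0$. The $\ell_2$ norm of each block after the first is at most $k_0^{-1/2}$ times the $\ell_1$ norm of the preceding block. So the $\ell_2$ norms of the discarded blocks sum to at most $Q/\sqrt{k_0}$. By the last claim of Lemma \ref{le4}, for $c_3$ large,
\[
N(w-u)\le1,\qquad\|\Pi(w-u)\|_2\le1 .
\]
Thus $N(u)\le2$. As $B\succeq I$, we also have $\|B^{-1/2}\Pi u\|_2\ge1$. The update therefore at least doubles $\det B$.

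On the other hand, $\|u_b\|_2\le(np)^{O(1)}$ by Lemma \ref{le1}(c). The mean of $|\tilde u_0+\tilde u_1\tilde y_i|$ over the events is then at most $(np)^{O(1)}$. By the standardization of $\tilde y$, so are $|\tilde u_0|$ and $|\tilde u_1|$. Hence $\|\Pi u\|_2\le(np)^{O(1)}$. After $j\le k\le n$ repair steps,
\[
2^j\le\det B\le\{1+j(np)^{O(1)}\}^r .
\]
It follows that $j\lesssim r\Lambda\lesssim\Lambda^3$.

\emph{The inequality at a forward step.} Let $u_1,\dots,u_j$ be the vectors from the repair steps made so far. They are all supported on $U$. Suppose that the claim fails. After rescaling, there is $w$ supported on $U\cup S$ with $\|w_{U^c}\|_1=Q$ and $N(w)\le1$. No repair step is available, for $w$ or for $-w$, so $\|B^{-1/2}\Pi w\|_2\le2\sqrt r$.

Write $B=FF^\top$ with $F=[\,I_r,\Pi u_1,\dots,\Pi u_j\,]$. The vector $F^\top B^{-1}\Pi w$ has norm at most $2\sqrt r$, and $F$ maps it to $\Pi w$. So there are $h_0\in\R^r$ and real numbers $h_1,\dots,h_j$ such that
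\[
\Pi w=h_0+\sum_{i=1}^jh_i\Pi u_i,\qquad\|h_0\|_2^2+\sum_{i=1}^jh_i^2\le4r .
\]
The vector $w'=w-\sum_ih_iu_i$ is $k$-sparse and agrees with $w$ on the genes outside $U$. It satisfies $\|\Pi w'\|_2\le2\sqrt r$ and $N(w')\le1+4\sqrt{rj}$. By Lemma \ref{le4},
\[
Q=\|w_{U^c}\|_1\le\sqrt s\,\|w'_b\|_2\lesssim\sqrt{s\Lambda\,r(j+1)}\lesssim\Lambda^3\sqrt s .
\]
The implied constant does not depend on $c_2$. This is a contradiction for $c_2$ large. \qed

\subsection*{Proof of Lemma \ref{le6}}

The ratio $F_v$ is a function of $g=v^\top x$ and $(y,\delta)$. Let $\psi_j$ be the orthonormal Hermite polynomials. The $j$-th Hermite coefficient of $F_v$ as a function of $g$ is $\E_{P_v}[\psi_j(g)\mid y,\delta]$. For standard normal $g,g'$ with correlation $\rho$, we have $\E\psi_j(g)\psi_l(g')=\rho^j1\{j=l\}$. Hence
\[
\chi(v,v')=\sum_{j\ge1}\lambda_j\rho^j,\qquad\lambda_j=\E_{P_v}\big(\E_{P_v}[\psi_j(g)\mid y,\delta]\big)^2 .
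\]
Since $0\le\rho\le1$, this gives $0\le\chi(v,v')\le\chi(v,v)$.

Given $\delta=1$, we have $y=\alpha\xi+\varepsilon$, where $\xi=g/\tau$ is symmetric on $[-1,1]$. Let $\bar f$ be the density of $y$ given $\delta=1$. The censored patients contribute $1$ to $\E_{P_0}F_v^2$. The events contribute
\[
\int\frac{\E_\xi f(y-\alpha\xi)^2}{\bar f(y)}\,dy\le\int\sup_{|h|\le1}f(y-h)\,dy=1+\frac2e ,
\]
because $f$ is unimodal with maximum $1/e$. Thus $\chi(v,v)\le2$.

Cram\'er's inequality states that $|\psi_j(g)|\le1.09\,e^{g^2/4}$ \citep[22.14.17]{as64}. So $|\psi_j|\le2$ on $[-\tau,\tau]$. Since $\E\psi_j(g)=0$ for $j\ge1$, we get $|\E[\psi_j(g)\mid\delta=0]|\le2\kappa/(1-\kappa)$. Therefore
\[
\lambda_j\le4\kappa+4\kappa^2/(1-\kappa)\le8\kappa .
\]

For $j=1$, symmetry gives $\E[g\mid\delta=0]=0$, so $\lambda_1=\kappa\tau^2\,\E(\E[\xi\mid y])^2$, with expectations taken among events. Put $f_\pm(y)=f(y\mp\alpha\xi)$. The Gumbel location family has Fisher information one, so $\int(\sqrt{f_+}-\sqrt{f_-})^2\le\alpha^2$. Consequently $\int(f_+-f_-)^2/(f_++f_-)\le2\alpha^2$. For any $\phi$ with $\E\phi(y)^2\le1$, symmetry and the Cauchy--Schwarz inequality give
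\[
\E[\xi\phi(y)]=\frac12\E_\xi\Big[\xi\int\phi\,(f_+-f_-)\Big]\le\frac12\Big(\E_\xi\int\phi^2(f_++f_-)\Big)^{1/2}\sqrt2\,\alpha\le\alpha .
\]
Hence $\E(\E[\xi\mid y])^2\le\alpha^2$ and $\lambda_1\le4\kappa^3\alpha^2$. Summing the series for $\rho\le1/2$ completes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Abramowitz and Stegun(1964)]{as64}
Abramowitz, M., Stegun, I. A. (1964). \textit{Handbook of Mathematical Functions}. National Bureau of Standards.

\bibitem[Alam et al.(2022)]{alam22}
Alam, T. F., Rahman, M. S., Bari, W. (2022). On estimation for accelerated failure time models with small or rare event survival data. \textit{BMC Medical Research Methodology}, 22, 169.

\bibitem[Angelini et al.(2024)]{angelini24}
Angelini, C., De Canditiis, D., De Feis, I., Iuliano, A. (2024). A network-constrain Weibull AFT model for biomarkers discovery. arXiv:2402.18242.

\bibitem[Boucheron et al.(2005)]{bbl05}
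Boucheron, S., Bousquet, O., Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \textit{ESAIM: Probability and Statistics}, 9, 323--375.

\bibitem[Bradic et al.(2011)]{bradic11}
Bradic, J., Fan, J., Jiang, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. \textit{The Annals of Statistics}, 39, 3092--3120.

\bibitem[Buhai et al.(2024)]{buhai24}
Buhai, R.-D., Ding, J., Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. \textit{Conference on Learning Theory}.

\bibitem[Damian et al.(2024)]{damian24}
Damian, A., Pillaud-Vivien, L., Lee, J. D., Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. \textit{Conference on Learning Theory}.

\bibitem[Daskalakis et al.(2020)]{dask20}
Daskalakis, C., Rohatgi, D., Zampetakis, M. (2020). Truncated linear regression in high dimensions. \textit{Advances in Neural Information Processing Systems}, 33.

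\bibitem[Deshpande and Montanari(2016)]{desh16}
Deshpande, Y., Montanari, A. (2016). Sparse PCA via covariance thresholding. \textit{Journal of Machine Learning Research}, 17.

\bibitem[Diakonikolas et al.(2017)]{dks17}
Diakonikolas, I., Kane, D. M., Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \textit{IEEE Symposium on Foundations of Computer Science}.

\bibitem[Feldman et al.(2017)]{feldman17}
Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. \textit{Journal of the ACM}, 64(2).

\bibitem[Huang et al.(2013)]{huang13}
Huang, J., Sun, T., Ying, Z., Yu, Y., Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. \textit{The Annals of Statistics}, 41, 1142--1165.

\bibitem[Kelner et al.(2023)]{kelner23}
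Kelner, J., Koehler, F., Meka, R., Rohatgi, D. (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.

\bibitem[Kelner et al.(2024)]{kelner24}
Kelner, J., Koehler, F., Meka, R., Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

\bibitem[Kunisky et al.(2022)]{kunisky22}
Kunisky, D., Wein, A. S., Bandeira, A. S. (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In \textit{Mathematical Analysis, its Applications and Computation}. Springer.

\bibitem[Lai and Wei(1982)]{laiwei82}
Lai, T. L., Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \textit{The Annals of Statistics}, 10, 154--166.

\bibitem[Massart(2007)]{massart07}
Massart, P. (2007). \textit{Concentration Inequalities and Model Selection}. Springer.

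\bibitem[Park and Ha(2018)]{park18}
Park, E., Ha, I. D. (2018). Penalized variable selection for accelerated failure time models. \textit{Communications for Statistical Applications and Methods}, 25, 591--604.

\bibitem[Peduzzi et al.(1995)]{peduzzi95}
Peduzzi, P., Concato, J., Feinstein, A. R., Holford, T. R. (1995). Importance of events per independent variable in proportional hazards regression analysis II. \textit{Journal of Clinical Epidemiology}, 48, 1503--1510.

\bibitem[Shalev-Shwartz et al.(2010)]{shalev10}
Shalev-Shwartz, S., Srebro, N., Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. \textit{SIAM Journal on Optimization}, 20, 2807--2832.

\bibitem[Suder and Molstad(2022)]{suder22}
Suder, P. M., Molstad, A. J. (2022). Scalable algorithms for semiparametric accelerated failure time models in high dimensions. \textit{Statistics in Medicine}, 41, 933--949.

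\bibitem[Sun et al.(2014)]{sun14}
Sun, H., Lin, W., Feng, R., Li, H. (2014). Network-regularized high-dimensional Cox regression for analysis of genomic data. \textit{Statistica Sinica}, 24, 1433--1459.

\bibitem[Tibshirani(1997)]{tib97}
Tibshirani, R. (1997). The lasso method for variable selection in the Cox model. \textit{Statistics in Medicine}, 16, 385--395.

\bibitem[van de Geer(2000)]{vdg00}
van de Geer, S. (2000). \textit{Empirical Processes in M-Estimation}. Cambridge University Press.

\bibitem[Vershynin(2018)]{vershynin18}
Vershynin, R. (2018). \textit{High-Dimensional Probability}. Cambridge University Press.

\end{thebibliography}
\end{document}
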